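# The Exact Computational Threshold for Detecting Sparse Keywords on a Blockmodel of Bounded Mean Degree, Assuming Hypergraph Planted Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph contextualization clusters a network with the help of text on its nodes. We ask how strong that text must be before a polynomial-time method can use it. We study a symmetric two-block Node Contextualized Stochastic co-Blockmodel with bounded mean degree, Gaussian covariates and polynomially many words $M$, of which a fraction $M^{-\beta}$, $1/2<\beta<1$, are keywords. Let $r$ be the strength of a keyword, $q$ the share of a label's variance that can be recovered on the graph's limiting tree, and $\rho(\beta)$ the Ingster–Donoho–Jin boundary. We prove two results. (i) If $rq>\rho(\beta)$, a polynomial-time test detects the keywords. (ii) If $rq<\rho(\beta)$, then under the hypergraph planted clique conjecture no polynomial-time method can tell the text from noise, name a keyword, or lower its mis-clustering rate by reading the text. For large dictionaries, case (ii) includes models in which exhaustive search clusters consistently from the text alone.

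## 1. Introduction

Online discussions produce both a graph and a text. The graph records who responded to which post, and the text records the words they used. The graph is usually sparse, and few of the words bear on the division of interest.

One approach to such data adds covariates to spectral clustering (Binkiewicz, Vogelstein and Rohe, 2017). Zhang, Poux-Berthe, Wells, Koc-Michalska and Rohe (2018) extend it to citizens and candidate-posts on Facebook. Their method, `pairGraphText`, uses the graph to select words and then uses those words to cluster the nodes. Their consistency theorem, stated under the Node Contextualized Stochastic co-Blockmodel (NC-ScBM), requires regularized degrees of order at least $\ln N$. The average citizen in their data wrote 6.4 comments. One would therefore like to drop the degree condition whenever the text is rich enough to determine the clusters.

Another line of work finds sharp thresholds for blockmodels whose covariate signal is spread over all coordinates (Deshpande et al., 2018; Lu and Sen, 2023; Gong, Huang and Li, 2026). With two blocks, efficient algorithms reach those thresholds. When the signal is sparse and there is no graph, there are computational barriers (Berthet and Rigollet, 2013; Brennan and Bresler, 2020; Löffler, Wein and Bandeira, 2022). Azar and Nadler (2024) show that, for low-degree polynomials, a barrier persists when some labels are given.

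In this paper, we show that the desired improvement is impossible for every polynomial-time method, assuming the hypergraph planted clique conjecture. In a two-block Gaussian instance of the NC-ScBM, we also find the exact keyword strength at which the text becomes efficiently detectable. It is $1/q$ times the strength needed by an observer who knows every label. At or below the Kesten–Stigum threshold $q=0$, and no constant multiple suffices.

The main obstacle is that a reduction must produce a graph and a text that share their labels, without knowing those labels. Given the graph, the labels form an Ising model, so they cannot be generated one at a time. We start from a known labeling and run a local Markov chain for a bounded time, with coins determined by the hidden clique. The part of the labeling that the chain forgets is a sum of functions of boundedly many clique vertices, which a hypergraph can supply. The part that it remembers has squared norm at most about $qN$, and this is the source of the constant.

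Section 2 defines the model. Section 3 gives an algorithm that attains the threshold, and Section 4 states the lower bound. Section 5 compares the results with earlier work, and Section 6 discusses their limits. All proofs are in the supplementary material that follows.

## 2. Background and key summaries of the model

**Definition.** Fix $d,\alpha,r>0$, $\lambda\in(0,1)$ and $\beta\in(1/2,1)$. There are $N/2$ citizens and $N/2$ posts, with independent uniform labels $z\in\{\pm1\}^N$. Given $z$, citizen $i$ and post $j$ are linked independently, with
$$\mathbb P(A_{ij}=1\mid z)=p(1+\lambda z_iz_j),\qquad p=2d/N.$$
There are $M=\lfloor N^\alpha\rfloor$ words. Each word $w$ is independently a keyword ($\kappa_w=1$) with probability $M^{-\beta}$, and otherwise $\kappa_w=0$. Stack the document-term matrices of the citizens and the posts as $F=\binom XY\in\mathbb R^{N\times M}$. Given $(A,z,\kappa)$, the columns of $F$ are independent, with
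$$F_w\sim\mathcal N(\mu\kappa_wz,\,I_N),\qquad \mu^2=\frac{2r\ln M}{N}.$$

Given $(z,\kappa)$, this is an NC-ScBM with two blocks on each side. We write $\mathbb P_0$ for the same model with $\mu=0$, in which the text is pure noise. The mis-clustering rate $\mathrm{err}(\hat z)$ is the fraction of wrong labels, minimized over a global sign. The parameters are known and fixed, and $N\to\infty$.

### 2.1 The summary of the graph

Consider a Galton–Watson tree with Poisson($d$) offspring. The root label is uniform, and each child agrees with its parent with probability $(1+\lambda)/2$. An observer sees the tree and the labels at depth $R$, each reported correctly with probability $(1+\theta)/2$, independently. Let $q_R(d,\theta)$ be the expected square of the observer's posterior mean for the root label, and put
$$q=q(d)=\lim_{R\to\infty}q_R(d,1)\le 1-e^{-d}.$$
We use three known facts.

* **(F1)** $q>0$ if and only if $d\lambda^2>1$ (Kesten and Stigum, 1966; Evans et al., 2000; Pemantle and Peres, 2010).
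* **(F2)** $q_R(d,\theta)\to q(d)$ as $R\to\infty$, for every $\theta\in(0,1]$ (Yu and Polyanskiy, 2024).
* **(F3)** For a fixed radius, the labeled neighborhoods of two distinct nodes converge in total variation to independent copies of this tree. This is the standard exploration coupling (see Mossel, Neeman and Sly, 2015). It applies equally to graphs with several types of edges.

### 2.2 The summary of the text

If $z$ were known, the scores $\langle z,F_w\rangle/\sqrt N$ would form a sparse normal mixture. Its detection boundary (Ingster, 1997; Donoho and Jin, 2004) is $r=\rho(\beta)$, where
$$\rho(\beta)=\begin{cases}\beta-\tfrac12,& \tfrac12<\beta\le\tfrac34,\\[2pt] (1-\sqrt{1-\beta})^2,&\tfrac34<\beta<1.\end{cases}$$

## 3. Graph contextualization with screened words

Algorithm 1 computes a short list of label estimates from the graph and screens the words against each of them. Its ingredients are known: long self-avoiding paths (Massoulié, 2014; Hopkins and Steurer, 2017), refinement by belief propagation (Mossel, Neeman and Sly, 2016), and counting large scores (Donoho and Jin, 2004).

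**Algorithm 1.** Input: $A$, $F$, a hold-out fraction $\delta$ with $(1-\delta)d\lambda^2>1$, and a level $\zeta\in(0,1]$.

1. Hold out each edge with probability $\delta$. Call the remaining graph $A'$, and put $p'=(1-\delta)p$ and $d'=(1-\delta)d$.
2. Let $t$ be the least odd integer above $2\ln N/\ln(d'\lambda^2)$. For each citizen $i$ and post $j$, use color coding to estimate the average of $\prod_e (A'_e-p')/(p'\lambda)$ over all self-avoiding paths of length $t$ from $i$ to $j$ in the complete bipartite graph. Call the estimate $Z_{ij}$.
3. For each of $\lceil\ln N\rceil$ random rows of $Z$ and each positive integer $B\le\ln N$, clip the row to $[-B,B]$, center it, and divide by $2B$. This gives a vector $x$ on the posts. Give each citizen an independent random sign. The sign has mean $x_j$ if the citizen has exactly one held-out edge and that edge leads to $j$. Otherwise it has mean zero.
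4. For each such set of signs, each $R\le\ln N$, and each multiple $\theta\in(0,1]$ of $1/\lceil\ln N\rceil$, compute every node's tree posterior mean as in Section 2.1. Use its neighborhood in $A'$ to depth $R$ or $R+1$, whichever ends at citizens, with the signs as reported labels. Use zero if the neighborhood is not a tree. Scale each nonzero vector to unit length, and add it and its negative to a list $\mathcal U$.
5. For each $u\in\mathcal U$, select the words $\mathcal W_u=\{w:\langle u,F_w\rangle>\sqrt{2\zeta\ln M}\}$.

**Theorem 1.** *In the model of Section 2, the following hold.*

*(a) If $rq>\rho(\beta)$, a polynomial-time test distinguishes $\mathbb P$ from $\mathbb P_0$ with vanishing error probabilities.*

*(b) If $rq>\rho(\beta)$ and $\beta\ge3/4$, a polynomial-time algorithm outputs a keyword with probability tending to one.*

*Suppose further that $\beta+1/\alpha<1$.*

*(c) If $rq>\rho(\beta+1/\alpha)$, a polynomial-time algorithm has $\mathrm{err}(\hat z)=0$ with probability tending to one.*

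*(d) If $r>\rho(\beta+1/\alpha)$, an exponential-time estimator that uses only $F$ has $\mathrm{err}(\hat z)\to0$ in probability.*

## 4. Computational limits of graph contextualization

This section shows that the threshold in Theorem 1(a) and (b) cannot be lowered, under the following assumption.

**Assumption (hypergraph planted clique).** Fix $s\ge2$ and $\gamma\in(0,1/2)$. Under the null, each $s$-subset of $n$ vertices is a hyperedge independently with probability $1/2$. Under the alternative, all $s$-subsets of a uniformly random set of $\lfloor n^\gamma\rfloor$ vertices are added. For every such $s$ and $\gamma$, and every randomized polynomial-time test, the sum of the two error probabilities has a positive lower limit as $n\to\infty$.

This is a weak form of the conjecture in Zhang and Xia (2018) and Luo and Zhang (2020). It differs from the worst-case hyperclique hypothesis refuted by Fischer (2026). As is customary for reductions to Gaussian models, algorithms may do real arithmetic and sample from explicit one-dimensional densities at unit cost. The assumption is read in the same model.

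The proof of the lower bound has four steps.

1. We write the labels as local functions of independent coins. Their mean $m$ over the coins satisfies $\|m\|^2\le(q+\epsilon)N$.
2. We let the hidden clique choose the coins. Then $z-m$ is a linear image of a column of the hypergraph.
3. We plant $m$ openly. When $rq<\rho(\beta)$, this leaves every word with a small posterior probability of being a keyword.
4. We realize those probabilities with hypergraph columns of several densities.

**Theorem 2.** *Suppose that the Assumption holds and that $rq<\rho(\beta)$ in the model of Section 2. Then, for randomized polynomial-time algorithms with input $(A,X,Y)$:*

*(a) every test $\phi$ satisfies $\mathbb E\phi-\mathbb E_0\phi\to0$;*

*(b) every algorithm that outputs one word outputs a keyword with probability tending to zero;*

*(c) every clustering algorithm satisfies $\mathbb E\,\mathrm{err}(\hat z)-\mathbb E_0\,\mathrm{err}(\hat z)\to0$.*

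*If $d\lambda^2\le1$, these conclusions hold for every fixed $r$, and $\mathbb E\,\mathrm{err}(\hat z)\to1/2$.*

**Remark.** Suppose that $\beta+1/\alpha<1$ and
$$\rho(\beta+1/\alpha)<r<\rho(\beta)/q,$$
where the right side is infinite if $q=0$. Then the text alone permits consistent clustering, yet every efficient method does just as well after the text is replaced by noise. Since $q<1$, this interval is nonempty for every $d$, $\lambda$ and $\beta$ once $\alpha$ is large. For example, if $d\lambda^2\le1$, $\alpha=4$ and $\beta=0.6$, it contains every $r\ge1/2$.

## 5. Comparison analysis

### 5.1 Comparison with `pairGraphText`

Theorem 2 covers `pairGraphText` under every efficiently computable choice of its weight and threshold. It also covers any efficient replacement for the call-response matrix $X^TLY$. Under $\mathbb P_0$, a positive fraction of the nodes are isolated, so no method is consistent. Under the Assumption, therefore, the degree condition of Zhang et al. (2018) cannot be replaced by the condition that consistent clustering is statistically possible.

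Theorem 1 supports their plan of using the graph to select words. For detection in this model, that plan is optimal among efficient methods, including the constant.

### 5.2 Comparison with other lower bounds

The closest lower bound we know is that of Azar and Nadler (2024). They have independent labels, some of which are observed, and they prove low-degree hardness below the line $\beta-1/2$. Theorem 2 treats labels that a sparse graph makes dependent. It applies to all polynomial-time algorithms and reaches both branches of $\rho$. Their result allows polynomially more unlabeled data, so neither result contains the other.

Brennan and Bresler (2020) introduce stronger conjectures in which information about the clique leaks. Here the graph leaks information about the labels, and hardness follows from the ordinary hypergraph conjecture. We borrow their idea of applying a linear contraction to Gaussianized bits. The Gaussianization follows Ma and Wu (2015). Starting a Markov chain at a planted configuration, and relating its relaxation to tree reconstruction, are ideas from statistical physics (Montanari and Semerjian, 2006; Krzakala and Zdeborová, 2009). Letting the clique drive the chain, and drawing on columns of several densities, appear to be new.

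## 6. Discussion

Under the Assumption, the threshold $rq=\rho(\beta)$ is exact for detection, and it is exact for finding a keyword when $\beta\ge3/4$. For clustering, the window $\rho(\beta)\le rq\le\rho(\beta+1/\alpha)$ remains open. Its width tends to zero as $\alpha$ grows.

The example has Gaussian covariates, and the gap in the Remark needs more keywords than nodes. It thus limits what can be proved under the NC-ScBM and is not a description of the Facebook data. The reduction uses hypergraphs of large constant order and relies on bounded mean degree. We do not know how to extend it to growing degrees, or how to base it on planted clique in ordinary graphs.

## Supplementary material

Parts S.1–S.4 prove Theorem 2, and Part S.5 proves Theorem 1. Constants may depend on all fixed parameters, and $\|\cdot\|$ is the Euclidean or spectral norm.

### S.1 The labels as local functions of coins

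Let $S$ contain each node independently with probability $N^{-1/2}$. We will reveal the labels on $S$ in order to evaluate clustering algorithms.

**Lemma 1.** *For every $\epsilon>0$ there are a constant $D_0$ and a polynomial-time sampler of a record $\Omega$. The record specifies $A$, $S$, the laws of $O(N)$ independent coins $\xi_c$ with at most $D_0$ values each, and functions $f_i(\xi)\in\{\pm1\}$, such that:*

*(a) $(A,S,f(\xi))$ has the law of $(A,S,z)$, and $f_i$ is constant for $i\in S$;*

*(b) $f_i$ depends only on a set $I_i$ of at most $D_0$ coins, and each coin lies in at most $D_0$ of these sets;*

*(c) $m=\mathbb E[f(\xi)\mid\Omega]$ satisfies $\|m\|^2\le(q+\epsilon)N$ with probability $1-o(1)$.*

**Proof.** *An exact Ising model.* Draw uniform labels $z^0$ and fix $\Lambda>2$. Join each citizen–post pair independently with probability $\Lambda p$. Mark each edge *real* with probability $(1+\lambda z^0_iz^0_j)/\Lambda$, and *auxiliary* otherwise. Call the marked graph $G$, and let $A$ consist of its real edges. Then $(A,z^0)$ has the required law. Absent edges carry no information about $z^0$, so its law given $G$ is exactly
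$$\nu(z)\propto\prod_{ij\text{ real}}(1+\lambda z_iz_j)\prod_{ij\text{ auxiliary}}\Big(1-\frac{\lambda}{\Lambda-1}z_iz_j\Big).$$

Let $U_i$ be the set of nodes at $A$-distance less than $R$ from $i$. Let $\bar U_i$ be $U_i$ together with its neighbors in $G$. We claim that $R$ and $\Lambda$ can be chosen so that, for large $N$,
$$\mathbb E\big[\mathbb E(z^0_i\mid G,z^0_{U_i^c})^2\big]\le q+\epsilon/4.\tag{1}$$

First choose $R$ with $q_R(d,1)<q+\epsilon/8$. By (F3), we may work on the limiting tree. There the conditional law on $U_i$ is the posterior given the depth-$R$ labels of the real tree, tilted by $\exp(\sum_{v\in U_i}b_vz_v)$. Here $b_v$ is $-\operatorname{artanh}(\lambda/(\Lambda-1))$ times the sum of the labels of the auxiliary children of $v$.

Given the labeled real tree, that sum has mean $-d\lambda z_v^0$ and variance $(\Lambda-1)d$. So $b_v$ has conditional second moment $O(1/\Lambda)$. The law of the real tree does not depend on $\Lambda$, so the tilt tends to one in probability as $\Lambda\to\infty$. This proves (1).

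*The chain.* Call $i$ *tame* if every node of $\bar U_i$ has $G$-degree at most $\Delta$. Then $|\bar U_i|\le\Delta^{R+1}$, and any node lies in $\bar U_i$ for at most $\Delta^{R+1}$ tame nodes $i$.

Color the nodes independently and uniformly with $J$ colors. Call a tame node $i$ *active* if $U_i\cap S=\emptyset$ and $\bar U_i\cap\bar U_{i'}=\emptyset$ for every other tame $i'$ of the same color. Choose $\Delta$, and then $J$, so that a node is inactive with probability at most $\epsilon/4$ for large $N$.

In round $j$, for each active $i$ of color $j$, redraw the labels on $U_i$ from $\nu$ given all other labels. The sets $\bar U_i$ in one round are disjoint. Hence the transition operator $P_j$ is a conditional expectation, which is an orthogonal projection in $L^2(\nu)$. Moreover, $P_jz_i=\mathbb E_\nu(z_i\mid z_{U_i^c})$ for active $i$ of color $j$.

A sweep consists of the rounds $1,\dots,J,J,\dots,1$. Its operator $\mathcal K=P_1\cdots P_J\cdots P_1$ is self-adjoint with spectrum in $[0,1]$. Let $f(\xi)$ be the result of $T$ sweeps started from $z^0$. The coin for one update is a table holding an independent draw for each labeling of $\bar U_i\setminus U_i$. The record $\Omega$ includes $G$, $z^0$, $S$ and the colors.

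The chain preserves $\nu$ and never updates $S$, which gives (a). It has boundedly many rounds, each acting on disjoint sets of bounded size, which gives (b).

*What the chain remembers.* For $g\in L^2(\nu)$, put $g_0=g$ and $g_j=P_jg_{j-1}$. By Pythagoras and Cauchy–Schwarz, for every $j$,
$$\langle g,(I-\mathcal K)g\rangle_\nu=\sum_{l=1}^J\|g_{l-1}-g_l\|_\nu^2\ge\frac{\|g-g_j\|_\nu^2}{J}\ge\frac{\|g-P_jg\|_\nu^2}{J}.$$
The last step holds because $g_j$ lies in the range of $P_j$.

Take $g=\mathcal K^{2T}z_i$. The left side is then at most $\max_{x\in[0,1]}x^{4T}(1-x)\le1/(4T)$. Therefore
$$\|\mathcal K^Tz_i\|_\nu^2=\langle P_jz_i,g\rangle_\nu+\langle z_i,g-P_jg\rangle_\nu\le\|P_jz_i\|_\nu\|\mathcal K^Tz_i\|_\nu+\sqrt{J/(4T)},$$
and so $\|\mathcal K^Tz_i\|_\nu^2\le\|P_jz_i\|_\nu^2+\sqrt{J/T}$.

Now $m_i=(\mathcal K^Tz_i)(z^0)$, and $z^0$ has law $\nu$ given $G$, $S$ and the colors. Let $j$ be the color of $i$, and choose $T$ with $\sqrt{J/T}\le\epsilon/4$. Using (1) when $i$ is active and $m_i^2\le1$ otherwise, we get $\mathbb Em_i^2\le q+3\epsilon/4$.

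Finally, $m_i$ is a bounded function of a neighborhood of $i$ of fixed radius. By (F3), the variance of $\|m\|^2/N$ tends to zero. This gives (c). ∎

### S.2 Letting hidden vertices choose the coins

Put $D=3D_0$. Suppose that $\ln n\asymp\ln N$ and $n^D\le N^{1/4}$. Fix $b=\lceil\ln n\rceil$ disjoint nonempty subsets of $\{1,\dots,n\}$, called *bins*. Let $\mathcal X$ be the family of nonempty sets of at most $D$ vertices taken from distinct bins. Then $|\mathcal X|\le N^{1/4}$.

**Lemma 2.** *Given $\Omega$, one can sample in polynomial time a matrix $H$ with columns $h_x\in\mathbb R^N$, $x\in\mathcal X$, such that:*

*(a) for each fixed set $x^*$ with one vertex from every bin, the vector $m+\sum_{x\subseteq x^*}h_x$ has the law of $f(\xi)$ given $\Omega$;*

*(b) $\|H\|^2=O(N/\ln^3N)$ with probability $1-o(1)$.*

**Proof.** Assign to each coin $c$ a triple $B_c$ of bins, spreading the coins evenly over the triples. For each way $y$ of choosing one vertex from each bin of $B_c$, draw an independent copy $\xi_c^y$ of the coin.

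Write the Hoeffding decomposition
$$f_i=m_i+\sum_{\emptyset\ne\Gamma\subseteq I_i}f_{i,\Gamma}.$$
Each $f_{i,\Gamma}$ is bounded, depends only on the coins in $\Gamma$, and has mean zero in each of them. It is computable in constant time.

For $x\in\mathcal X$, let $B(x)$ be its set of bins, and let $x|c$ be its restriction to $B_c$. Define
$$h_x(i)=\sum_{\Gamma\subseteq I_i:\ \bigcup_{c\in\Gamma}B_c=B(x)}f_{i,\Gamma}\big((\xi_c^{x|c})_{c\in\Gamma}\big).$$
In the sum over $x\subseteq x^*$, each nonempty $\Gamma$ appears once and is evaluated at the independent coins $\xi_c^{x^*|c}$. This proves (a).

The entry $h_x(i)$ is bounded, and it vanishes unless some $c\in I_i$ has $B_c\subseteq B(x)$. There are $O(N/b^3)$ such nodes $i$. Hence the diagonal entries of $H^TH$ are $O(N/\ln^3N)$.

Let $x\ne x'$. The copies used by a term of $h_x(i)$ determine $x$, as the union of their superscripts. So in the product of such a term with a term of $h_{x'}(i)$, some copy occurs in only one factor. It follows that $\mathbb E[h_x(i)h_{x'}(i)\mid\Omega]=0$.

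These products are independent for nodes with disjoint sets $I_i$. By Lemma 1(b), $\mathbb E\langle h_x,h_{x'}\rangle^2=O(N)$. The off-diagonal part of $H^TH$ thus has expected squared Frobenius norm $O(N^{3/2})$. Its norm is at most $N^{7/8}$ with probability $1-o(1)$, which proves (b). ∎

### S.3 Planting the mean

Let $\pi_0=c_0M^{-\beta}$ for a constant $c_0\ge1$. Since $rq<\rho(\beta)$, we can fix $\epsilon\in(0,1)$ with
$$r'=\frac{r(q+\epsilon)}{1-\epsilon}<\rho(\beta).$$
Draw $\kappa\sim\mathrm{Bernoulli}(\pi_0)$ and then $y\sim\mathcal N(\kappa\mu m,(1-\epsilon)I)$. Let $Q_m$ be the marginal law of $y$, and let $\pi(y)=\mathbb P(\kappa=1\mid y)$.

**Lemma 3.** *There is $c>0$ such that, for large $N$ and all $m$ with $\|m\|^2\le(q+\epsilon)N$,*
$$M\,\mathbb E\pi(y)^2\le M^{-c}\qquad\text{and}\qquad \mathrm{TV}(Q_m^{\otimes M},Q_0^{\otimes M})\le2M^{-c/2}.$$

**Proof.** Let $V$ be $\pi_0$ times the likelihood ratio of $\mathcal N(\mu m,(1-\epsilon)I)$ to $Q_0$. Then $dQ_m/dQ_0=1-\pi_0+V$ and $\pi=V/(1-\pi_0+V)$. For $\theta\in[1,2]$,
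$$M\,\mathbb E\pi^2=M\,\mathbb E_{Q_0}\frac{V^2}{1-\pi_0+V}\le2M\,\mathbb E_{Q_0}V^\theta\le2c_0^2\,M^{1-\theta\beta+\theta(\theta-1)r'}.$$
Take $\theta=2$ if $\beta\le3/4$, and $\theta=1/(1-\sqrt{1-\beta})$ otherwise. In both cases the exponent vanishes at $r'=\rho(\beta)$, so it is negative here.

Next, $|\sqrt{1-\pi_0+V}-1|\le V/\sqrt{1-\pi_0+V}+\pi_0$, and $\pi_0^2=(\mathbb E\pi)^2\le\mathbb E\pi^2$. So the squared Hellinger distance between $Q_m$ and $Q_0$ is at most $4\,\mathbb E\pi^2$. This quantity is subadditive over products, and its square root bounds total variation. ∎

### S.4 The reduction

**Proposition.** *Suppose that the Assumption holds, that $rq<\rho(\beta)$, and that the keyword probability is $\pi_0$. Then every polynomial-time test $\phi(A,F,S,z_S)$ satisfies $\mathbb E\phi-\mathbb E_0\phi\to0$.*

**Proof.** Suppose that $|\mathbb E\phi-\mathbb E_0\phi|\ge\eta>0$ for infinitely many $N$. Take $\epsilon$ and $c$ from S.3, and take $D=3D_0$ for this $\epsilon$. Choose $\gamma<1/2$ and an integer $\ell_0$ with
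$$\gamma>1-\beta,\qquad 1-2\gamma<c/4,\qquad \ell_0>\max(4/c,\,4\alpha D).$$
Put $s=D+\ell_0$, $n=\lceil M^{1/\ell_0}\rceil$ and $k=\lfloor n^\gamma\rfloor$. We construct a test for a clique of size $k$ in an $s$-uniform hypergraph on $n$ vertices.

*Guesses.* A guess is a uniformly random choice of $s$ ordered *anchor* vertices and $b=\lceil\ln n\rceil$ bins of size $\lfloor n/k\rfloor$, all disjoint. It is *right* if the anchors lie in the clique and each bin contains exactly one clique vertex. In that case, let $x^*$ be the set of clique vertices in the bins.

Given the anchors and the earlier bins, a bin succeeds with probability $e^{-1}+o(1)>1/3$. So a guess is right with probability at least $n^{-s}3^{-b}\ge n^{-s-2}$.

*Columns.* Let $V_0$ be the set of remaining vertices. For $1\le\ell\le\ell_0$, each $\ell$-subset $v$ of $V_0$ defines a *column of level $\ell$* in $\{0,1\}^{\mathcal X}$. Its entry $x$ indicates the hyperedge formed by $x$, $v$ and the first $s-|x|-\ell$ anchors. Different pairs $(x,v)$ give different hyperedges.

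Under the null, all these entries are independent fair bits. Under a right guess, call the column *planted* if $v$ lies in the clique. A planted column has ones at all $x\subseteq x^*$, and every other entry of every column is an independent fair bit. The fraction of planted columns at level $\ell$ is the known number
$$p_\ell=\binom{k-b-s}{\ell}\Big/\binom{|V_0|}{\ell}\asymp n^{-(1-\gamma)\ell}.$$
Put the columns of each level in a uniformly random order.

*From bits to normals.* Let $\tau=(\ln N)^{-3/4}$, and let $\varphi$ be the standard normal density. Let $\varphi_1$ be the density of $u\sim\mathcal N(\tau,1)$ conditioned on $e^{\tau u-\tau^2/2}\le3/2$. The excluded event has probability at most $\exp(-c_1\ln^{3/2}N)$ for some $c_1>0$. In particular, $\varphi_1\le2\varphi$.

Replace a one by a draw from $\varphi_1$, and a zero by a draw from $2\varphi-\varphi_1$. A fair bit becomes exactly $\mathcal N(0,1)$. A forced one becomes $\mathcal N(\tau,1)$, up to a total variation error smaller than any power of $1/N$.

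*One run.* For a given guess, a run proceeds as follows. An aborted run returns zero.

1. Sample $\Omega$ and $H$. Abort if $\|m\|^2>(q+\epsilon)N$ or $(\mu/\tau)^2\|H\|^2>\epsilon$.
2. For each word, draw $y_w\sim Q_m$ and put $\pi_w=\pi(y_w)$. Abort if some $\pi_w>p_1$.
3. For each word, let $\ell$ be the largest level with $p_\ell\ge\pi_w$. With probability $\pi_w/p_\ell$, take the next unused column of level $\ell$. Otherwise, or if none remains, take a vector of fresh fair bits. Convert the bits to a vector $g_w$ as above.
4. Put $F_w=y_w+(\mu/\tau)Hg_w+e_w$, with independent $e_w\sim\mathcal N(0,\epsilon I-(\mu/\tau)^2HH^T)$.
5. Return $\phi(A,F,S,z_S)$. The labels $z_S$ are known by Lemma 1(a).

Step 1 aborts with probability $o(1)$, by Lemmas 1 and 2 and because $(\mu/\tau)^2=O(N^{-1}\ln^{5/2}N)$. Step 2 aborts with probability at most $M^{-c}/p_1^2=o(1)$.

For each guess we make $\lceil\ln^2N\rceil$ runs, with fresh randomness and without reusing a column.

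*The null.* The runs are independent and identically distributed. In each, $F_w$ is $y_w$ plus independent $\mathcal N(0,\epsilon I)$ noise. By Lemma 3, the output has mean $\mathbb E_0\phi+o(1)$.

*A right guess.* We first show that few columns are used. A word assigned to level $\ell$ uses, in expectation, a fraction $O(\pi_wn^{-\gamma\ell})$ of that level. If $\ell<\ell_0$, then $\pi_w>p_{\ell+1}$, and so
$$n^{-\gamma\ell}=O\big(\pi_w\,n^{(1-2\gamma)\ell_0+1}\big)=O(\pi_wM^{c/2}).$$
Apply Lemma 3 to these levels, and use $\mathbb E\pi_w=\pi_0$ for level $\ell_0$. One run then uses an expected fraction
$$O\big(M^{-c/2}+M^{1-\beta-\gamma}\big)$$
of each level. By Markov's inequality, there is $c_2>0$ such that, with probability $1-o(1)$, all the runs together use at most a fraction $M^{-c_2}$ of each level.

For an urn with $J$ balls of two colors, the color sequences of $j$ draws with and without replacement are within total variation $4j/J$ (Diaconis and Freedman, 1980). At a total cost of $o(1)$, we may therefore treat successive columns of level $\ell$ as planted independently with probability $p_\ell$. We may also treat the conversion of forced ones as exact. The runs are then independent and identically distributed.

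In one run, put $z=m+\sum_{x\subseteq x^*}h_x$. By Lemmas 1(a) and 2(a), $(A,S,z)$ has the law of the model. Let $\kappa_w$ indicate that word $w$ received a planted column.

Condition on $\Omega$ and $H$. Apart from the abort events, the words are independent and $\mathbb P(\kappa_w=1\mid y_w)=\pi_w$. By the definition of $\pi$, this means that
$$\kappa_w\sim\mathrm{Bernoulli}(\pi_0),\qquad y_w\mid\kappa_w\sim\mathcal N(\kappa_w\mu m,(1-\epsilon)I).$$
Given $\kappa_w$ and $y_w$, step 4 gives
$$F_w-y_w\sim\mathcal N(\kappa_w\mu(z-m),\epsilon I).$$
Hence $F_w\mid\kappa_w\sim\mathcal N(\kappa_w\mu z,I)$, and the output has mean $\mathbb E\phi+o(1)$.

*The test.* Given a hypergraph on $n$ vertices, try every even $N$ with $\lceil M^{1/\ell_0}\rceil=n$, and try $n^{s+3}$ guesses for each. Compare the average output of the runs with the average of $\phi$ over equally many samples from $\mathbb P_0$. Declare a clique if the two averages ever differ by more than $\eta/2$. This takes time polynomial in $n$.

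Under the null, Hoeffding's inequality makes each false alarm less likely than any power of $1/n$. So the type I error tends to zero. Under the alternative, some guess is right with probability $1-o(1)$. For infinitely many $n$, that guess triggers the test with probability $1-o(1)$. This contradicts the Assumption. ∎

**Proof of Theorem 2.** Part (a) is the Proposition with $c_0=1$.

For (b), suppose that an algorithm finds a keyword with probability at least $\eta$ for infinitely many $N$. Take $c_0=2/\eta$. Keep each column of $F$ with probability $1/c_0$, and replace the others by fresh noise. Run the algorithm, and accept if it outputs a kept column.

With keywords present, the modified data follow the model of Section 2, so the test accepts with probability at least $\eta$. Under $\mathbb P_0$, the kept set is independent of the modified data, so the test accepts with probability $\eta/2$. This contradicts the Proposition.

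For (c), run the algorithm without showing it $S$. Accept with probability equal to its mis-clustering rate on $S$. Since $S$ is an independent sample of growing size, this rate is $\mathrm{err}(\hat z)+o_P(1)$ under both laws. The Proposition gives the claim.

If $d\lambda^2\le1$, then $q=0$ by (F1), so $rq<\rho(\beta)$ for every $r$. Under $\mathbb P_0$, generate $z=f(\xi)$ as in Lemma 1. Given $\Omega$, the estimate $\hat z$ is independent of the coins. By Lemma 1(b) and (c),
$$|\langle\hat z,z\rangle|\le|\langle\hat z,m\rangle|+O_P(\sqrt N)\le\sqrt\epsilon\,N+o_P(N).$$
Since $\epsilon$ is arbitrary, $\mathbb E_0\,\mathrm{err}(\hat z)\to1/2$. Part (c) transfers this limit to $\mathbb P$. ∎

### S.5 Analysis of Algorithm 1

**Lemma 4.** *Suppose that $d\lambda^2>1$ and $0<\epsilon<q$. For small enough $\delta$, the list $\mathcal U$ is computed in polynomial time and has $(\ln N)^{O(1)}$ members. With probability $1-o(1)$, some member satisfies $\langle u,z\rangle\ge\sqrt{(q-\epsilon)N}$.*

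**Proof.** *Choice of $\delta$.* Fix $d_0\in(\lambda^{-2},d)$ and let $d'\ge d_0$. By pruning the tree, each label at depth $R$ can be guessed from its distant descendants with correlation at least $q(d_0)>0$. The errors of these guesses are symmetric and independent. Thus $q(d')\ge q_R(d',q(d_0))$.

Let $d'\uparrow d$, and then let $R\to\infty$ using (F2). This shows that $q(d')>q-\epsilon/2$ for small $\delta$.

*Paths.* Put $\sigma=d'\lambda^2>1$ and $\chi=1/(p'\lambda^2)=N/(2\sigma)$. For an edge $e=ij$, let $a_e=z_iz_j(A'_e-p')/(p'\lambda)$. Given $z$, these variables are independent with mean one, and $\mathbb Ea_e^2\le\chi$. Along a path, the labels of the interior nodes cancel.

The edges shared by two paths $P$ and $P'$ form a forest, so their signs $z_iz_j$ are independent. Therefore
$$\mathbb E\prod_{e\in P}a_e\prod_{e\in P'}a_e\le\chi^{|P\cap P'|}\le\sum_{E\subseteq P}\chi^{|E|}\,\mathbf 1\{E\subseteq P'\}.$$

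Average this bound over a uniformly random path $P'$. A maximal segment of $E$ with $l$ edges has at most $2t$ placements in $P'$ and prescribes $l+1$ nodes. Up to an overall factor $1+o(1)$, it contributes at most $4t\sigma^{-l}/N$. There are at most $t^2$ possible segments, so the average is at most $(1+o(1))\exp(4t^3/N)=1+o(1)$.

Now require $P'$ to have the same endpoints as $P$. A segment containing one endpoint then contributes $\sigma^{-l}$. The whole path contributes at most $N\sigma^{-t}=o(1)$. So this average is $O(1)$.

To compute $Z$, color the nodes at random with $t+1$ colors. A path receives distinct colors with some probability $\varrho\ge e^{-t-1}$. Dynamic programming sums over such paths in time $2^tN^{O(1)}$ (Alon, Yuster and Zwick, 1995). Divide by $\varrho$, and average over $\lceil N/\varrho\rceil$ colorings. Each path then has a random weight with mean one and second moment at most $1+1/N$, so both bounds above are preserved.

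We conclude that the average of $z_iz_jZ_{ij}$ tends to one in probability, and that $\mathbb EZ_{ij}^2=O(1)$.

*A weak estimate.* Fix $B$. With probability $1-O(1/B)-o(1)$, the average of $z_iz_jZ_{ij}$ is at least $1/2$ and the average of $Z_{ij}^2$ is at most $B/4$. Clipping then lowers the first average by at most $1/4$. So a fraction at least $1/(8B)$ of the clipped rows have an average of at least $1/8$.

The post labels are nearly balanced. On this event, with probability $1-o(1)$, step 3 therefore produces a vector $x$ for which
$$\bar x=\frac2N\sum_jx_jz_j\quad\text{satisfies}\quad|\bar x|\ge\frac1{17B}.$$

*Refinement.* Condition on $A'$, $z$ and $x$. The held-out edges are independent, and each pair outside $A'$ is one with probability $(1+o(1))\delta p(1+\lambda z_iz_j)$. With probability $1-o(1)$, all degrees in $A'$ are $O(\ln N)$. Since $\sum_jx_j=0$, the signs in step 3 are independent with means $\theta^*z_i+o(1)$, uniformly in $i$, where
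$$\theta^*=\delta de^{-\delta d}\lambda\bar x.$$
Hence $|\theta^*|$ is at least a constant $\theta_0>0$ that depends on $B$.

By (F2), choose $R$ so that $q_R(d',\theta_0)$ and $q_{R+1}(d',\theta_0)$ both exceed $q-\epsilon/2$. Let $\hat m$ be the unscaled vector of step 4 for this $R$ and for the grid point nearest to $|\theta^*|$.

Entries of $\hat m$ with disjoint neighborhoods are conditionally independent. By (F3), the empirical law of the labeled neighborhoods converges in probability to the tree law. On each finite tree, the posterior mean and the law of the reported labels are uniformly continuous in the noise parameter. It follows that
$$\frac{|\langle\hat m,z\rangle|}N=\bar q+o_P(1),\qquad\frac{\|\hat m\|^2}N=\bar q+o_P(1),$$
where $\bar q$ is the average of $q_R(d',|\theta^*|)$ and $q_{R+1}(d',|\theta^*|)$. These increase with $|\theta^*|$, so $\bar q>q-\epsilon/2$.

One of the vectors $\pm\hat m/\|\hat m\|$ therefore has the required correlation. The algorithm eventually tries every fixed $B$ and $R$, so the failure probability tends to zero. ∎

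**Proof of Theorem 1.** Take $\beta'=\beta$ for (a) and (b), and $\beta'=\beta+1/\alpha$ for (c) and (d). Put $\zeta=\min(4\rho(\beta'),1)$. Then $\rho(\beta')<\zeta$, and direct substitution gives
$$1-\beta'-\big(\sqrt\zeta-\sqrt{\rho(\beta')}\big)^2=(1-\zeta)/2.$$
For (d), replace $\mathcal U$ by $\{\pm N^{-1/2}\}^N$.

In every case, with probability $1-o(1)$, the list contains a vector $u^*$ with $\mu\langle u^*,z\rangle\ge\sqrt{2r'\ln M}$ for a fixed $r'>\rho(\beta')$. The list is independent of $\kappa$ and of the noise in $F$. By the normal tail estimate, the expected number of keywords in $\mathcal W_{u^*}$ is at least
$$M^{\beta'-\beta+(1-\zeta)/2+3c}\tag{2}$$
for some $c>0$. For any $u$, a word that is not a keyword is selected with a known probability $p_*\le M^{-\zeta}$.

(a) Reject $\mathbb P_0$ if $|\mathcal W_u|>Mp_*+M^{(1-\zeta)/2+c}$ for some $u$. Under $\mathbb P_0$, each count is binomial with variance at most $M^{1-\zeta}$. Under $\mathbb P$, the count for $u^*$ is binomial. Its mean exceeds $Mp_*$ by some $\Xi\ge M^{(1-\zeta)/2+2c}$, and its variance is at most $M^{1-\zeta}+\Xi$. Chebyshev's inequality and a union bound over the list control both errors.

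(b) Here $\zeta=1$. For small $c'>0$, the calculation behind (2) shows that polynomially many keywords are expected to score above $\sqrt{2(1+c')\ln M}$. Their number is binomial, so at least one does with probability $1-o(1)$. The probability that any other word does so, for any $u$, is at most $|\mathcal U|M^{-c'}=o(1)$. Output the word with the largest score.

(c) and (d) Let $\tilde F$ be a fresh standard normal matrix, and put
$$F'=\sqrt{1-\epsilon}\,F+\sqrt\epsilon\,\tilde F,\qquad F''=\sqrt\epsilon\,F-\sqrt{1-\epsilon}\,\tilde F.$$
These two matrices have independent noise. Select the words from $F'$, with $\epsilon$ small enough that (2) still holds for some $c>0$. For nonempty $\mathcal W_u$, put
$$T_u=|\mathcal W_u|^{-1/2}\sum_{w\in\mathcal W_u}F''_w=\theta_uz+g_u,$$
where $\theta_u\ge0$ and $g_u$ is conditionally standard normal. Output the signs of the longest $T_u$.

With probability $1-o(1)$, the set $\mathcal W_{u^*}$ holds $n_1\ge M^{1/\alpha+(1-\zeta)/2+c}$ keywords and $n_0\le M^{1-\zeta+c}$ other words. For large $N$, it follows that
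$$\theta_{u^*}^2=\frac{\epsilon\mu^2n_1^2}{n_0+n_1}\ge\tfrac12\epsilon\mu^2M^{1/\alpha+c}\ge M^c.$$

Since $\mathbb P(\|g_u\|>3\sqrt N)\le e^{-2N}$ and $|\mathcal U|\le2^N$, all the $g_u$ have norm at most $3\sqrt N$ with probability $1-o(1)$. The longest $T_u$ then has $\theta_u\ge M^{c/2}-6$. At most $9N/\theta_u^2=o(N)$ of its signs are wrong, which proves (d).

In (c) the list has polylogarithmic size. With probability $1-o(1)$, every entry of every $g_u$ is then $O(\sqrt{\ln N})$, so no sign is wrong. ∎
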